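# The capacity of Mahalanobis distance metric learning for Gaussian data is of order $n^2\log\log n$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distance metric learning; Hypothesis margins; Leave-one-out error; Capacity

## Abstract

A Mahalanobis distance metric for the nearest neighbor classifier is often chosen by reducing the leave-one-out training error. In this paper, we ask how many samples are needed before this error can be trusted. For standard Gaussian samples in $\mathbb R^n$ with random binary labels, the number of samples that some metric can fit without error is shown to be of order $n^2\log\log n$. This is neither the number of parameters nor the classical counting bound $n^2\log n$. The same order governs generalization. Consider bounded distributions blurred by isotropic Gaussian noise of comparable magnitude, with arbitrary labels and a polynomial sample size $N\ge n^2$. The leave-one-out error approaches the generalization error uniformly over all metrics, for all these distributions, if and only if $N/(n^2\log\log n)\to\infty$. When an inverse polynomial hypothesis margin is required, the Gaussian capacity is located within a factor of two. When the prototypes also form a separate set, it is exactly $(\frac14+o(1))n^2\log_2\log n$.

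## 1. Introduction

The accuracy of the nearest neighbor (NN) classifier depends on its distance metric, and many methods learn a Mahalanobis metric from labeled samples. LMNN [1] fixes target neighbors in advance and solves a convex problem. Neighborhood component analysis [2] and methods based on hypothesis margins [3] let the neighbors change with the metric. The boosting approach of Chang [4] is of the second kind. It supposes that some linear transformation gives almost every sample a neighbor of its own class, and it adds orthogonal base metrics, possibly up to full rank, to reduce a bound on the leave-one-out error.

Finding such a transformation is evidence of structure only if it could not have been found for meaningless labels. For hyperplanes, Cover [5] showed that the dividing line, called the capacity, is two samples per parameter. We seek the corresponding line for metric learning.

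The generalization bound in [4] contains a stability parameter which is bounded there by a constant, and with that value the bound does not tend to zero. Verma and Branson [6] and Jain et al. [7] obtained sample complexity bounds for metric learning, but their losses are not the error of the NN classifier. The survey [8] describes the link to the classifier as largely open. Devroye and Wagner [9] and Bax et al. [10] bounded the NN error for a fixed metric, and the latter asked for an extension to the selection of a metric.

A classical counting argument also applies. The nearest neighbors of $N$ points are determined by the signs of at most $N^3$ linear functions of the metric matrix, which bounds the capacity by $O(n^2\ln n)$. For related classes, such a logarithm is unavoidable in the worst case [11,12].

In this study, the answer for Gaussian data is shown to lie strictly between $n^2$ and $n^2\ln n$. It rests on two results.

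First, we count the essentially different ways in which metrics can assign nearest neighbors. The count holds for any suitably bounded data after Gaussian blurring. It places no restriction on the rank, the condition number or the margin.

Second, we prove the existence of well-conditioned metrics that fit any prescribed two-class labeling of Gaussian samples, with at least $n$ members per class, up to the size allowed by the count. With a margin and separate prototypes, even the leading constants agree. We know of no earlier result that identifies this scale.

Section 2 states the results, Section 3 discusses them, and Section 4 concludes. The proofs of the theorems are in the appendices.

## 2. The proposed analysis

Throughout, $n\to\infty$, the numbers $A\ge2$ and $r\ge1$ are fixed, and $c,C$ denote positive constants that may depend on them. "With high probability" means with probability tending to one. Put
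$$D=\frac{n(n+1)}2,\qquad \Lambda=\frac{n^2}{4}\ln\ln n .$$

### 2.1. The error functions

A metric matrix $M$ is positive semi-definite with spectral norm one, and $\|x\|_M^2=x^TMx$. Distance ties go to the smaller index. For a training set of size $N$, let $er(M)$ be the generalization error of the NN classifier, and let $\hat{er}_{loo}(M)$ be its leave-one-out error.

As in [4], the hypothesis margin of a sample is the squared distance to its nearest miss (another class) minus the squared distance to its nearest hit (the same class). Let $\hat{er}^\theta_{loo}(M)$ be the fraction of training samples with margin at most $\theta$. When hits and misses are taken from a separate set of prototypes, this fraction is written $\hat{er}^\theta_{sep}(M)$.

Random points are called *smoothed* if they are independent Gaussian vectors with identity covariance and arbitrary means of norm at most $r\sqrt n$. A distribution of labeled samples is smoothed if its measurement vector is the sum of a vector of norm at most $r\sqrt n$ and an independent standard Gaussian vector. Its labels and the number of its classes are arbitrary, so the classes may be multi-modal.

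### 2.2. The number of nearest neighbor maps

For queries $x_1,\dots,x_m$ and prototypes $z_1,\dots,z_P$, let $\sigma_M(i)$ be the index of the prototype nearest to $x_i$. An *$s$-cover* of a family of maps is a set of maps such that every member of the family differs from one of them on at most $s$ queries.

**Theorem 1.** *Let the queries and prototypes be smoothed, with $D\le m\le n^A$ and $P\le n^A$. The following hold with probability at least $1-e^{-cn}$.*

*(a) The maps $\sigma_M$ have a $CD$-cover of size at most $(m\ln n/D)^{CD}$.*

*(b) Let the offsets $b_{ij}$ be independent and uniform on $[0,n^{-A}]$. The perturbed maps $i\mapsto\arg\min_j(\|x_i-z_j\|_M^2+b_{ij})$ have a $CD$-cover of size at most $(Cm\sqrt{\ln n}/D)^D$.*

**Proof.** See Appendix A.

The proof associates with a map its scatter matrix $\sum_i(x_i-z_{\sigma(i)})(x_i-z_{\sigma(i)})^T$, an analogue of the Chow parameters of a threshold function [13]. All these matrices lie in a convex body of volume at most $(Cmn\sqrt{\ln n}/D)^D$. We show that well-separated maps own disjoint regions of volume at least $(cn)^D$. The regions are thickened cells of a mixed subdivision [14], and their volume is estimated with Gurvits' inequality [15].

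### 2.3. A metric that memorizes the labels

For $0\le\varepsilon\le\frac12$, let $I(\varepsilon)=\ln2+\varepsilon\ln\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)$. Define $\varepsilon^*(\alpha)=0$ for $\alpha\le1/\ln2$. For larger $\alpha$, define $\varepsilon^*(\alpha)\in(0,\frac12)$ by $\alpha I(\varepsilon^*)=1$.

**Theorem 2.** *Let $N\ge n^2$ and $N/\Lambda\to\alpha<\infty$. Let the samples be independent standard Gaussian vectors with two-class labels fixed in advance, each class having at least $n$ members. Then*
$$\min_M\hat{er}^{\,1}_{loo}(M)\le\varepsilon^*(\alpha)+o(1)$$
*with high probability. If $\alpha<1/\ln2$, then with high probability some metric of condition number at most $C_\alpha$ gives every sample a margin of at least $c_\alpha\sqrt{n/\ln n}$. The same statements hold for a separate set of at most $n^A$ standard Gaussian prototypes, with fixed labels and at least $n$ prototypes per class.*

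**Proof.** See Appendix B.

One part of the metric turns almost $n$ chosen points into hubs, which attract all other points. A second part, in the null space of the first, decides among the hubs. A relative change slightly above $(\ln n)^{-1/2}$ in this second part makes its decisions nearly independent of the previous ones. There are thus about $(\sqrt{\ln n})^D$, or roughly $e^\Lambda$, separate attempts at fitting the labels.

### 2.4. A bound on the generalization error

**Theorem 3.** *Let $n^2\le N\le n^A$. For every smoothed distribution,*
$$\mathbb E\sup_M|er(M)-\hat{er}_{loo}(M)|\le C\left(\frac{n^2}{N}\ln\frac{N\ln n}{n^2}\right)^{1/3}.$$
*The supremum of the left side over smoothed distributions tends to zero if and only if $N/(n^2\ln\ln n)\to\infty$.*

**Proof.** See Appendix C.

The bound covers every learning algorithm, including those that use the same samples to learn the metric and to serve as prototypes.

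### 2.5. The capacity

**Theorem 4.** *Let the samples be standard Gaussian with independent fair binary labels, let $N/\Lambda\to\alpha\in(0,\infty)$, and let $\theta=n^{-A}$. There is an absolute constant $c_0>0$ such that, with high probability,*

*(a) $\varepsilon^*(c_0\alpha)-o(1)\le\min_M\hat{er}_{loo}(M)\le\varepsilon^*(\alpha)+o(1)$;*

*(b) $\varepsilon^*(\alpha/2)-o(1)\le\min_M\hat{er}^\theta_{loo}(M)\le\varepsilon^*(\alpha)+o(1)$;*

*(c) $\min_M\hat{er}^\theta_{sep}(M)=\varepsilon^*(\alpha)+o(1)$, for prototypes as in Theorem 2.*

*If $\alpha<1/\ln2$, all three minima equal zero with high probability.*

**Proof.** See Appendix D.

Part (a) gives the order of the capacity. In part (c), a perfect fit ceases to exist exactly at $N\sim\Lambda/\ln2=\frac14n^2\log_2\ln n$.

## 3. Discussions

### 3.1. Comparison with approaches using target neighbors

The factor $\ln\ln n$ is due to the freedom to choose new neighbors, which is a central feature of [4]. It disappears if the target neighbor of each sample is its nearest hit under a reference metric, as is usual for LMNN.

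**Proposition 5.** *Fix any $N$ points and a reference metric, and draw independent fair labels. If $N/n^2\to\infty$, then with high probability no metric makes every sample strictly closer to its target neighbor than to all its misses.*

**Proof.** Put each sample in a set $Q$ independently with probability $q$, where $q\to0$ and $qN/n^2\to\infty$. For $i\in Q$, scan the other samples in order of reference distance until both labels have appeared. Call $i$ usable if this happens without meeting $Q$. The expected length of the scan is at most three, so with high probability there are $u\ge qN/2$ usable samples.

These samples, and their nearest points of each class, are determined by $Q$ and the labels outside $Q$. The label of a usable sample dictates which of its two points must be closer, and this is the sign of a linear function of $M$. At most $2(eu/D)^D=o(2^u)$ sign patterns occur [5]. □

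Hence, when $N/n^2\to\infty$ and $\alpha<1/\ln2$, perfect metrics exist for Gaussian samples, but none satisfies all the Euclidean target constraints.

### 3.2. Limitations

The exact constant is obtained only in Theorem 4(c). The factor two in part (b) comes from mutual nearest neighbors, for which one agreement of labels serves two samples. Theorem 2 does not provide an efficient algorithm. Finally, all the results are asymptotic, and $\ln\ln n$ grows too slowly for them to give numerical thresholds in moderate dimensions.

## 4. Conclusion

In this paper, the capacity of Mahalanobis metrics for Gaussian samples has been shown to be of order $n^2\ln\ln n$. The same order separates failure from success of uniform leave-one-out validation over smoothed distributions. It remains open whether the factor two in Theorem 4(b) can be removed, and whether an efficient algorithm can fit substantially more than $n^2$ random labels.

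## Appendix A. A proof for Theorem 1

Standard facts on Gaussian concentration, nets and random matrices are used as in [16].

### A.1. A volume bound

Let $n\le d\le2n^2$. We consider *items*, each having several *options*. Option $j$ of item $i$ has a vector $\phi_{ij}\in\mathbb R^d$ and an offset $b_{ij}$. Its score at a parameter $w$ is $\langle w,\phi_{ij}\rangle+b_{ij}$. An item chooses an option of least score, and it is *tied* if there are several.

The first $m\le n^A$ items are the queries, with at most $n^A$ options each. We assume that $\phi_{ij}-\phi_{ik}$ is an affine function of $x_i$ with Lipschitz constant at most $C\sqrt n$. We also assume that $\|\phi_{ij}\|\le Cn$ whenever $\|x_i\|\le(r+2)\sqrt n$.

There are also $2d$ auxiliary items. The $a$th has the vectors $0,\Gamma_a,-\Gamma_a$, where the $\Gamma_a$ are independent with law $\mathcal N(0,(n^2/d)\,\mathrm{Id})$. Its first offset is zero, and the others are independent and uniform on $[n^3,2n^3]$.

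A *list* consists of $d$ distinct items with a pair of options for each, where an auxiliary pair includes the zero option. Its matrix $V$ has the $d$ differences of paired vectors as columns.

**Lemma 6.** *Suppose that, for every list,*
$$\mathbb E\det(V)^2=0\quad\text{or}\quad\mathbb E\det(V)^2\ge(cn)^{2d}.\tag{A.1}$$
*With probability $1-e^{-cn}$, the queries have the following property. Draw their offsets independently and uniformly from any prescribed intervals of length $n^{-A}$. Then, with probability $1-e^{-n}$, for every set $S$ of queries and every $m'\ge d$, the choice maps on $S$ that arise from $\|w\|\le n$ and avoid the first option on at most $m'$ queries have a $Cd$-cover of size $(Cm'\sqrt{\ln n}/d)^d$.*

**Proof.** We may assume that $\|x_i\|\le(r+2)\sqrt n$ for all $i$, and that the matrix with rows $\Gamma_a$ has singular values in $[n/5,3n]$. The parameters at which the zero option is minimal for every auxiliary item then include the ball of radius $n$, and they lie in the ball of radius $20n^3$. Put $\gamma=n^{-4A-2}$ and $\kappa=\gamma n^{-7}$.

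*Step 1: regularized determinants.* Fix a list with $\mathbb E\det(V)^2\ne0$, and let $f=\ln\det(V^TV+n^{3/2}\mathrm{Id})$. The gradient of $f$ in $V$ has squared norm at most $dn^{-3/2}$. As a function of the underlying standard Gaussian variables, $f$ therefore has squared Lipschitz constant at most $Cd/\sqrt n$. Gaussian concentration gives
$$\mathbb Ef\ge\ln\mathbb Ee^f-Cd/\sqrt n,\qquad \Pr(f<\mathbb Ef-d)\le e^{-cd\sqrt n}.$$
There are at most $n^{Cd}$ lists. By (A.1), we may thus assume $f\ge2d\ln(cn)$ for all such lists.

The function $t\mapsto\ln\det(V^TV+n^t\mathrm{Id})$ is convex, and at $t=2$ it is at most $2d\ln(Cn)$. Extrapolating from $t=2$ through $t=3/2$ gives, with a smaller $c$,
$$\det(V^TV+\kappa^2\mathrm{Id})\ge(cn)^{2d}\quad\text{for every list with }\det V\ne0.\tag{A.2}$$

*Step 2: few near ties.* For fixed $w$, a query has two scores within $2\gamma$ of each other with probability at most $2n^{3A}\gamma$, independently over queries. So this happens to $s$ queries with probability at most $n^{-s}$. Take a net of mesh $\gamma/n^2$ in the ball of radius $20n^3$. With probability $1-e^{-n}$, at every $w$ in this ball at most $C_1d$ queries have two scores within $\gamma$.

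For each item, subtract the vector of one minimizing option from those of the other minimizing options. Almost surely, at every $w$, all these *tie vectors* together are linearly independent. Indeed, a dependence would impose a nontrivial linear relation on the offsets.

*Step 3: a vertex for each map.* Use only the queries in $S$ and the auxiliary items. Let $\sigma$ be one of the maps, extended by the zero option on auxiliary items. For a set $T$ of items, let $\Omega_T$ be the set of parameters at which all items in $T$ are tied and $\sigma(i)$ is minimal for all $i\notin T$. This set is compact and lies in the ball of radius $20n^3$.

Choose a maximal $T$ with $\Omega_T\ne\emptyset$. Then no item outside $T$ is tied on $\Omega_T$. Let $w_\sigma$ maximize the norm on $\Omega_T$. Its tie vectors form a basis, since otherwise $\Omega_T$ would contain a segment centered at $w_\sigma$.

Suppose that some item has at least three minimizers at $w_\sigma$. For each minimizer $j$, let $\Delta_j$ be the direction that raises its score at unit rate relative to the other minimizers and preserves all other ties. Small steps along each $\Delta_j$ stay in $\Omega_T$. Since $\sum_j\Delta_j=0$, one of these steps increases the norm, which is a contradiction. Thus exactly $d$ items are tied, each between two options, and they form a list with $\det V\ne0$.

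*Step 4: disjoint regions.* Translate the vectors of each item so that its first vector is zero. Let $F(w)$ be the sum of the least scores. It is concave, and its superdifferential $\partial F(w)$ is the sum over items of the convex hulls of their minimizing vectors. By strong concavity, each $\zeta\in\mathbb R^d$ lies in $\partial F(w)-n^{-3}w$ for a unique $w=w(\zeta)$, and $w(\cdot)$ is $n^3$-Lipschitz. Define
$$R_\sigma=\partial F(w_\sigma)-n^{-3}w_\sigma+\kappa[0,1]^d .$$
If $\zeta\in R_\sigma$, then $\|w(\zeta)-w_\sigma\|\le\gamma/n^2$. By Step 2, the choices at $w(\zeta)$ agree with $\sigma$ on all but $C_1d$ queries. Hence maps that differ on more than $2C_1d$ queries have disjoint regions.

The region $R_\sigma$ is a translate of $V[0,1]^d+\kappa[0,1]^d$. Its volume is the sum of the absolute maximal minors of $[V,\ \kappa\,\mathrm{Id}]$. By the Cauchy–Binet formula and (A.2), this is at least $(cn)^d$.

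Let $H$ be the convex hull of all option vectors. Every region lies within distance $21$ of $(m'+d)H$, and this neighborhood has Gaussian width at most $Cm'n\sqrt{\ln n}$. By Urysohn's inequality, a convex body of Gaussian width $W$ has volume at most $(CW/d)^d$. So a maximal family of maps at mutual distance greater than $2C_1d$ has at most $(Cm'\sqrt{\ln n}/d)^d$ members, and it is the required cover. □

### A.2. The determinants

**Lemma 7.** *Condition (A.1) holds in the following cases.*

*(i) $\phi_{ij}=(x_i-z_j)(x_i-z_j)^T$ and $d=D$, conditionally on the prototypes, for a set of prototypes of probability $1-e^{-cn}$.*

*(ii) $\phi_{ij}=\sqrt n\,x_ie_j^T$ for $0\le j\le q\le2n$, and $d=nq$. Here $e_0=0$, and $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$.*

**Proof.** The columns $v_t$ of $V$ are independent. Hence $\mathbb E\det(V)^2$ is the coefficient of $s_1\cdots s_d$ in $\det\sum_ts_t\mathbb Ev_tv_t^T$. This coefficient is monotone in each positive semi-definite argument. For any $0\preceq\Xi_t\preceq\operatorname{Cov}(v_t)$, Gurvits' inequality [15] gives
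$$\mathbb E\det(V)^2\ge\frac{d!}{d^d}\,\inf_{s>0}\frac{\det\sum_ts_t\Xi_t}{\prod_ts_t}.\tag{A.3}$$
We also use the matroid partition theorem [17]. A set splits into sets independent in matroids with rank functions $\rho_1,\dots,\rho_n$ if every subset $T$ satisfies $|T|\le\sum_g\rho_g(T)$. Below, $\det V$ is assumed not to vanish identically.

*Case (i).* We may assume $\|z_j\|\le(r+2)\sqrt n$. Let $Y$ have as columns $g'\le g\le n$ linearly independent differences of prototypes, and put $k=n-g+1$. These differences are the edges of a forest, so they can be ordered with each containing a new prototype. Each squared Gram–Schmidt height then conditionally dominates a $\chi^2_k$ variable.

We have $\mathbb E(\chi_k^2)^{-k/4}\le(ck)^{-k/4}$, and there are at most $n^{Cn}$ forests. By Markov's inequality, with probability $1-e^{-n}$, all such $Y$ and $g$ satisfy
$$\det(Y^TY)\ge(ck)^{g'}e^{-Cn\ln n/k}.\tag{A.4}$$

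A query column has the form $au_t^T+u_ta^T$, where $u_t=z_j-z_l$ and $a=(z_j+z_l)/2-x_i$. So we may take for $\Xi_t$ the quadratic form $\Delta\mapsto\operatorname{tr}(\Delta U_t\Delta)$ on symmetric matrices, with $U_t=u_tu_t^T$ for queries and $U_t=\mathrm{Id}$ for auxiliary items.

Query columns whose vectors $u_t$ have rank $\rho$ lie in a fixed space of dimension $\sum_{g=1}^n\min(g,\rho)$. Their number is at most this dimension. The partition theorem therefore splits the query columns into groups $1,\dots,n$, where group $g$ has at most $g$ members and linearly independent $u_t$. Fill group $g$ to size $g$ with auxiliary columns.

Fix $s>0$, and let $U=\sum_ts_tU_t$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Then
$$\det\sum_ts_t\Xi_t=\prod_{a\le b}\frac{\lambda_a+\lambda_b}2\ge\prod_a(\lambda_a/2)^{n-a+1}.\tag{A.5}$$
Let $R$ have the eigenvectors of $U$ and the eigenvalues $R_a=\sum_b(\lambda_a+\lambda_b)^{-1}$. These are nondecreasing in $a$, and $R_a\ge(n-a+1)/(2\lambda_a)$. Since $\operatorname{tr}(UR)=n^2/2\le D$, the inequality of arithmetic and geometric means gives
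$$\prod_ts_t^{-1}\ge\prod_t\operatorname{tr}(U_tR).\tag{A.6}$$

In group $g$, the $g'$ query columns contribute at least $\det(Y^TRY)\ge\det(Y^TY)R_1\cdots R_{g'}$ to the right side. Each auxiliary column contributes $\operatorname{tr}R\ge kR_g$. By (A.4), the group contributes at least
$$(ck)^ge^{-Cn\ln n/k}R_1\cdots R_g,\qquad k=n-g+1.$$
Multiply over $g$ and use (A.5). The eigenvalues cancel, and the ratio in (A.3) is at least $c^D(n!)^{n+1}e^{-Cn\ln^2n}$. This proves (A.1).

*Case (ii).* Take $\Xi_t(\Delta)=n\operatorname{tr}(\Delta U_t\Delta^T)$. Here $U_t=u_tu_t^T$ with $u_t=e_j-e_l$ for queries, and $U_t=\mathrm{Id}/q$ for auxiliary items. Then $\det\sum_ts_t\Xi_t=n^d(\det U)^n$, and (A.6) holds with $R=nU^{-1}$.

Query columns whose vectors $u_t$ have rank $\rho$ number at most $n\rho$. So they split into $n$ groups with independent $u_t$, and we fill each group to size $q$. Now $\det(Y^TY)\ge1$ by integrality. Also, the product of any $h$ eigenvalues of $R$ is at most $(\operatorname{tr}R/h)^h\le e^q(\operatorname{tr}R/q)^h$. Each group thus contributes at least $e^{-q}\det R$, and the ratio in (A.3) is at least $(n^2/e)^d$. □

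### A.3. Completion of the proof

Part (b) follows from Lemmas 6 and 7(i) with $m'=m$.

For part (a), we must allow metrics that almost collapse some prototypes and distinguish them on arbitrarily small scales. Put $\beta=12A+4$ and $s_h=n^{-\beta h}$. Lemma 6 will be used with a larger constant in place of $A$.

The nearest prototype to $x$ minimizes the affine function $\ell_j(x)=\|z_j\|_M^2-2x^TMz_j$. Let $\|\ell\|$ be the Euclidean norm of the $n+1$ coefficients of $\ell$. The *clusters of level $h\ge1$* are the components of the graph that joins $j,k$ when $\|\ell_j-\ell_k\|\le s_h$. Two facts hold with probability $1-e^{-cn}$.

*Fact 1. For no $M$ does the graph of level one contain a forest with $2n$ edges.* A top unit eigenvector $e$ of $M$ would satisfy $|\langle e,z_j-z_k\rangle|\le n^{-\beta}$ on these edges. A net of mesh $n^{-\beta-1}$ for $e$ bounds the probability by $(3n^{\beta+1})^nP^{4n}(Cn^{-\beta})^{2n}$.

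*Fact 2.* Consider the family $(\ell_j)$, which has $p=D$ parameters. Alternatively, consider the zero function and $q\le2n$ affine functions of total norm at most one, with $p=(n+1)q$. Call a query $x$ *fragile* if some pair with $\|\ell_j-\ell_k\|\ge n^{-3\beta}$ has
$$|\ell_j(x)-\ell_k(x)|<n^{-\beta/2}\|\ell_j-\ell_k\|.$$
*Then, for all parameter values, at most $24p$ queries are fragile.* Indeed, an affine function of norm one has absolute value below $t$ at a query with probability at most $C\sqrt n\,t$. At fixed parameters, with both thresholds relaxed by a factor two, $s$ queries are therefore fragile with probability at most $n^{-\beta s/4}$. A net of mesh $n^{-4\beta}$ has at most $n^{5\beta p}$ points, and the claim follows.

We now route the queries down the tree of clusters. Each use of Lemma 6 employs offsets and a cover that are fixed once for the given inputs of the lemma.

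At the root, use Lemma 7(i) with offsets in $[0,s_2]$. For a query that is not fragile, the perturbed choice lies in the level-one cluster of its nearest prototype. Route all queries by a covering map. Call a query *exceptional* at a step if it is fragile there, or if the covering map changes its choice.

Next, let $v$ be a cluster of level $h$, and let $S_v$ be the set of queries routed to it. If $v$ has one child, pass them on. Otherwise, select a default prototype in $v$ by repeatedly moving to a largest child. Choose one representative from each of the $q_v+1$ clusters of level $h+2$ in $v$, the default being one of them.

Subtract the default's function from those of the representatives, divide by $n^2s_h$, and round the constant terms to multiples of $n^{-3\beta-2}$. Apply Lemmas 6 and 7(ii) to $S_v$, with offset intervals of that length at the rounded constants. Take $d_v=nq_v$ and $m'=m_v+d_v$, where $m_v$ counts the perturbed choices other than the default. Route each query to the child containing its choice under a covering map. At most $Cd_v$ queries are exceptional.

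Consider a query that is not exceptional at $v$. Let $j^*$ be its nearest prototype in $v$, and let $k$ be its nearest representative, which is also its perturbed choice. By Fact 1, a cluster of level $h'$ has diameter at most $2ns_{h'}$. This has two consequences.

- The representative of $j^*$ scores within $Cn^{3/2}s_{h+2}<n^{-\beta/2}s_{h+1}$ of $k$. So $k$ and $j^*$ lie in the same child.
- If $j^*$ lies in the default's cluster of level $h+3$, the default scores within $Cn^{3/2}s_{h+3}<n^{-\beta/2}s_{h+2}$ of $k$. So $k$ is the default.

A cluster that never splits has identical functions, and there we output the smallest index. By the first consequence, every query that is never exceptional reaches $\sigma_M(i)$. Fact 1 gives $\sum_vq_v\le4n$, so there are at most $CD$ exceptions in all.

By the second consequence, a choice other than the default is followed within three levels by an exception or by a move to a child of at most half the size. Hence $\sum_vm_v\le Cm\ln n$.

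The routing is determined by the tree, the representatives, the rounded constants, the numbers $m_v$ and the covering maps. The first four have $n^{Cn}$ possibilities. By concavity of the logarithm, the logarithm of the number of choices for the covering maps is at most
$$D\ln\frac{Cm\sqrt{\ln n}}D+\sum_vd_v\ln\frac{C(m_v+d_v)\sqrt{\ln n}}{d_v}\le CD\ln\frac{m\ln n}D .$$
This proves part (a). □

## Appendix B. A proof for Theorem 2

Fix a small $\eta>0$. In this appendix, $c$ and $C$ may also depend on $\eta$ and $\alpha$.

### B.1. The family of metrics

Let $K=4\lfloor(1-\eta)n/4\rfloor$ and $k=n-K$. Take the first $K/2$ prototypes of each class as *hubs*, and let them be the columns of $Z$. The training samples that are not hubs are the queries. We still denote their number by $N$.

Let $\Pi$ project onto the orthogonal complement of the hubs, and put $\xi(x)=\sqrt k\,(Z^TZ)^{-1}Z^Tx$. Given $Z$, the vectors $\xi(x)$ and $\Pi x$ are independent for a query $x$. Moreover, $\xi(x)$ has law $\mathcal N(0,\Sigma)$ with $\Sigma=k(Z^TZ)^{-1}$.

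With high probability, the eigenvalues of $\Sigma$ lie in $[c,C]$, and all entries of $\Sigma-\mathrm{Id}$ are $O(n^{-0.4})$. The latter holds because each principal $2\times2$ block of $(Z^TZ)^{-1}$ is the inverse of a Wishart matrix with $k+2$ degrees of freedom. We condition on such a $Z$.

Before normalization, our metrics have the form
$$\|x\|_M^2=\xi^TG\xi+2\xi^TB\,\Pi x+t\|\Pi x\|^2,\qquad G_{jj}=1.\tag{B.1}$$
The squared distance from $x$ to hub $j$ is then
$$\|x\|_M^2+k-2\sqrt k\,(G\xi+B\Pi x)_j.\tag{B.2}$$

Let $\pi$ be the law of a symmetric $G$ with unit diagonal and independent entries above it, uniform on $[-\delta/\sqrt K,\delta/\sqrt K]$. Let $\mathcal G$ consist of those $G$ for which $\|G-\mathrm{Id}\|\le2\delta$ and all diagonal entries of $G\Sigma G$ are within $n^{-1/3}$ of $1+\delta^2/3$. The norm bound for Wigner matrices and the Hanson–Wright inequality give $\pi(\mathcal G)\to1$. Fix $\delta>0$ so small that $\|G\Sigma G'-\Sigma\|\le0.01$ for all $G,G'\in\mathcal G$.

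Put $\delta_0=(\ln n)^{-1/2+\eta}$. For a pair $G,G'$, let $J$ be the set of rows in which they differ by at most $\delta_0$ in norm, and put $\varphi=|J|/K$. A given set of $\varphi K$ rows contains at least $(2\varphi-\varphi^2)\binom K2$ independent entries. Comparing the volume of a ball of radius $\sqrt{\varphi K}\,\delta_0$ with that of the cube gives a factor $C\delta_0$ per entry. Hence, for each possible value of $\varphi$,
$$(\pi\times\pi)(|J|=\varphi K)\le2^K\exp\bigl(-(2\varphi-\varphi^2)(1-5\eta)\Lambda\bigr).\tag{B.3}$$

### B.2. Decorrelation

Let $S_j$ be $(G\xi)_j$ divided by its standard deviation. Fix a large integer $L=L(\eta)$. Define thresholds by $\Phi(\tau_l)^{K/2}=l/L$ for $1\le l<L$, where $\Phi$ is the normal distribution function. Then $\tau_{l+1}-\tau_l\ge c/\sqrt{\ln n}$ and $e^{-\tau_1^2}\le CK^{-2}\ln K$.

The *level* of a class is the number of thresholds exceeded by the largest $S_j$ among its hubs. A query *succeeds* if the level of its own class exceeds the other level by at least two. For independent $S_j$, this has probability $p=(L-1)(L-2)/(2L^2)$. We take $L$ so large that $4p^2\ge1/(1+\eta)$. Put $\omega=\exp(-(\ln n)^\eta)$.

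**Lemma 8.** *For $G,G'\in\mathcal G$, a query succeeds for $G$ with probability within $\omega$ of $p$. It succeeds for both with probability at most $p^2+(1+\eta)\varphi/4+\omega$.*

**Proof.** We use the normal comparison lemma [18]. For two standardized normal vectors with correlations $r_{ab}$ and $\tilde r_{ab}$, the distribution functions at $(u_a)$ differ by at most
$$\sum_{a<b}\frac{|r_{ab}-\tilde r_{ab}|}{\sqrt{1-\rho_{ab}^2}}\exp\left(-\frac{u_a^2+u_b^2}{2(1+\rho_{ab})}\right),\qquad\rho_{ab}=\max(|r_{ab}|,|\tilde r_{ab}|).$$
Compare $(S,S')$ with the model that keeps the correlation of $S_j$ and $S_j'$ for $j\in J$ and sets all other correlations to zero.

Correlations between different hubs are at most $0.1$ in absolute value. Their absolute sum is at most $CK^{3/2}$, because the correlation matrix has bounded norm. At our thresholds, they contribute $O(K^{-0.3})$. For $j\notin J$, the correlation of $S_j$ and $S'_j$ lies in $[0,1-c\delta_0^2]$. These terms contribute at most $C\ln^2K\exp(-c\delta_0^2\ln K)$. So the joint law of the four levels changes by $o(\omega)$.

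In the comparison model, let $h$ be the indicator of success, with Hoeffding decomposition $h=\sum_Th_T$. Expanding in Hermite polynomials gives
$$\operatorname{Cov}(h(S),h(S'))\le\sum_{\emptyset\ne T\subseteq J}\|h_T\|^2\le\sum_{j\in J}w_j(h),\qquad w_j(h)=\sum_{T\ni j}\frac{\|h_T\|^2}{|T|}.$$
As in [19], we bound the weights by symmetry. They are constant within each class. Let $f$ indicate that the query's own class has the larger maximum. Exchanging the classes turns $f$ into $1-f$, so each class has total weight $1/8$ for $f$. The square root of this total is a seminorm dominated by the $L^2$ norm, and $\|h-f\|^2\le2/L$. Hence $w_j(h)\le(1+\eta)/(4K)$ for large $L$. □

### B.3. The second moment

We combine a second moment estimate with concentration, in the manner of Frieze [20].

*The case $\alpha<1/\ln2$.* Let $W$ be the $\pi$-measure of those $G\in\mathcal G$ for which all queries succeed. Lemma 8 and (B.3) give
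$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le e^{C\omega N}\max_\varphi\exp\Bigl((1+\eta)^2N\ln(1+\varphi)-(2\varphi-\varphi^2)(1-5\eta)\Lambda\Bigr).$$
On $[0,1]$, we have $\ln(1+\varphi)\le(2\varphi-\varphi^2)\ln2$, since the difference is concave and vanishes at both ends. For small $\eta$, it follows that $\Pr(W>0)\ge e^{-C\omega N}$.

*The general case.* Fix $\varepsilon\in(\varepsilon^*(\alpha),\frac12)$, and write $I=I(\varepsilon)$, so that $\alpha I<1$. Define $W$ by requiring at least $(1-\varepsilon)N$ successes. Constants in $O(\cdot)$ now depend only on $\varepsilon$. The binomial tail gives $\mathbb EW\ge e^{-NI-O(\eta N)}$.

Let $s,s'\in\{\pm1\}$ record the success of a query for $G,G'$. Put $\lambda=\operatorname{artanh}(1-2\varepsilon)/(1+\varphi)$. Lemma 8 and the two-point hypercontractive inequality [21] give
$$\mathbb Ee^{\lambda(s+s')}\le\cosh^2\lambda+\varphi\sinh^2\lambda+O(\eta)\le\cosh\bigl((1+\varphi)\lambda\bigr)^{2/(1+\varphi)}+O(\eta).$$
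By the Chernoff bound, both matrices have enough successes with probability at most $\exp(-2NI/(1+\varphi)+O(\eta N))$. Since $2\varphi/(1+\varphi)\le2\varphi-\varphi^2$, inequality (B.3) yields $\Pr(W>0)\ge e^{-O(\eta N)}$ for small $\eta$.

*The coupling.* In either case, use Marton's coupling [22] of the sequence $(\xi_i)$ with a sequence $(\xi'_i)$ conditioned on $W>0$. At step $i$, the two conditional laws are coupled maximally, with independent draws when the values differ. Pinsker's inequality and the chain rule give
$$\mathbb E|E|\le\sqrt{\tfrac N2\ln\tfrac1{\Pr(W>0)}},\qquad E=\{i:\xi_i\ne\xi_i'\}.$$
Draw $G$ from $\pi$ restricted to the matrices counted by $W$ for $(\xi'_i)$.

Given the past and $i\in E$, the vector $\xi_i$ is independent of $G$. Its unnormalized law on this event is dominated by $\mathcal N(0,\Sigma)$. So, with high probability,
$$\|G\xi_i\|_\infty\le\ln n\quad\text{for all }i\in E.\tag{B.4}$$

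In the general case, we take $B=0$. At most $\varepsilon N+|E|$ queries fail, and $\mathbb E|E|=O(\sqrt\eta\,N)$. For every other query, the best score in (B.2) for its own class exceeds that for the other class by at least $c/\sqrt{\ln n}$.

### B.4. Completion of the proof

Suppose that $\alpha<1/\ln2$. Then $|E|\le\omega^{1/3}N$ with high probability. Assign each $i\in E$ to a hub of its class, with at most $\omega^{1/4}n$ queries per hub. Let row $j$ of $B$ be $(5\ln n)/k$ times the sum of $\Pi x_i$ over the queries assigned to $j$.

The vectors $\Pi x_i$ are independent of this assignment. So, with high probability, $\|B\|=o(1)$, each assigned score rises by at least $4\ln n$, and every other score changes by $O(\omega^{1/8}\ln^{3/2}n)$. By (B.4), all queries now have a score gap of at least $c/\sqrt{\ln n}$.

Next, pair the hubs within each class, and add $4\delta/\sqrt K$ to the entries of $G$ for these pairs. The scores of the queries change by $O(n^{-1/2}\ln n)$. The squared distance between hubs $j$ and $l$ is $2k(1-G_{jl})$. Each hub is therefore closer to its partner than to any other hub, by at least $c\sqrt n$.

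Finally, in both cases, take $t$ to be a large constant. The form (B.1) is at least $\frac12\|\xi\|^2+(t-1)\|\Pi x\|^2$, and its eigenvalues lie in $[c,C]$. With high probability, the squared distances satisfy the following bounds.

- Between a hub and a point that is not a hub, they lie in $[0.9(t-1)k,\ 1.1tk+Cn]$.
- Between two points that are not hubs, they are at least $1.9(t-1)k$.

Thus all nearest neighbors are hubs. By (B.2), the score gaps give margins of at least $c\sqrt{n/\ln n}$ after normalization. This proves the statement for $\alpha<1/\ln2$. The general statement follows from Markov's inequality by letting $\eta\to0$ and then $\varepsilon\downarrow\varepsilon^*(\alpha)$. □

## Appendix C. A proof for Theorem 3

We compare the leave-one-out error with a holdout error, an idea used for a fixed metric in [9]. Put $H=n^2\ln(N\ln n/n^2)$. We may assume $H\le N$. Let $\hat M$ nearly attain the supremum, and let $Q$ be an independent uniform subset of $m=\lceil\frac12N^{2/3}H^{1/3}\rceil$ training samples. Draw a set $Q^*$ of $m$ new samples, and use only the training samples outside $Q$ as prototypes.

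Under $\hat M$, the original nearest neighbor of a point of $Q$ or $Q^*$ lies in $Q$ with probability at most $m/N$. So the expected supremum is at most $2m/N$ plus the expected supremum of the difference between the error rates on $Q$ and $Q^*$.

Condition on the prototypes and on $Q\cup Q^*$, and apply Theorem 1(a) to these $2m$ queries. The split into $Q$ and $Q^*$ is uniform. Hoeffding's inequality bounds the last expectation by $C\sqrt{H/m}+CD/m+e^{-cn}$. This proves the inequality, whose right side tends to zero if $N/\Lambda\to\infty$.

Otherwise, $N/\Lambda\to\alpha<\infty$ along a subsequence. For Gaussian samples with independent fair labels, $er(M)=\frac12$ for every $M$. Theorem 2 then gives a gap of at least $\frac12-\varepsilon^*(\alpha)-o(1)$. □

## Appendix D. A proof for Theorem 4

The upper bounds and the statement on zero error follow from Theorem 2. It remains to prove the lower bounds.

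*Part (c).* If a query has margin greater than $\theta$, its perturbed map points to a hit. Theorem 1(b) gives an $o(N)$-cover of size $e^{(1+o(1))\Lambda}$ that does not depend on the labels. A fixed map has error at most $\varepsilon$ with probability at most $e^{-NI(\varepsilon)}$. A union bound completes the proof.

*Parts (a) and (b).* Let $\hat M$ attain the minimum. In part (a), let $\sigma$ be its leave-one-out nearest neighbor map, and put $b_{ij}=j$. In part (b), let $\sigma$ be that map perturbed by independent uniform offsets $b_{ij}\in[0,\theta]$. In either case, some pair $(M,s)\in\mathbb R^{D+1}$ satisfies, for every $i$,
$$\|x_i-x_{\sigma(i)}\|_M^2+sb_{i\sigma(i)}+1\le\|x_i-x_j\|_M^2+sb_{ij}\qquad(j\ne i,\sigma(i)).\tag{D.1}$$

We now use sample compression, as in [11]. For a set $T$ of samples, let $\sigma^T$ be the map induced by the pair of least norm that satisfies (D.1) for $i\in T$. By Carathéodory's theorem, $\sigma^T=\sigma^{T'}$ for some $T'\subseteq T$ with $|T'|\le D+1$.

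Let $Q$ be an independent uniform subset of $m=\lceil\sqrt{ND}\rceil$ samples, so that $D=o(m)$ and $m=o(N)$. It has $e^{o(m)}$ subsets $T'$ of size at most $D+1$. By Hoeffding's inequality, with high probability, the rates of disagreement of each $\sigma^{T'}$ with $\sigma$ on $Q$ and on the whole sample differ by $o(1)$. Also, $\sigma(i)\in Q$ for only $o(m)$ members of $Q$.

Apply Theorem 1 with queries $Q$ and prototypes outside $Q$. Some covering map agrees with $\sigma$ on a set $Q'\subseteq Q$ of size $m-o(m)$. Therefore $\sigma^{Q'}$ agrees with $\sigma$ on all but $o(N)$ samples.

Given the points, the offsets and $Q$, the map $\sigma^{Q'}$ is determined by $Q'$ and the covering map. It thus belongs to a family that does not depend on the labels. This family has size at most $e^{(1+o(1))\Lambda}$ in part (b). In part (a), it has size at most $e^{C\Lambda}$, with an absolute constant $C$.

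Finally, fix a map without fixed points. Each component of its graph has one cycle, so its edges split into two forests. On a forest, the agreements of labels are independent fair events. The Cauchy–Schwarz inequality and the Chernoff bound show that the map has error at most $\varepsilon$ with probability at most $e^{-NI(\varepsilon)/2}$. A union bound proves part (b), and proves part (a) with $c_0=1/(2C)$. □

## References

[1] K.Q. Weinberger, L.K. Saul, Distance metric learning for large margin nearest neighbor classification, Journal of Machine Learning Research 10 (2009) 207–244.

[2] J. Goldberger, S. Roweis, G. Hinton, R. Salakhutdinov, Neighbourhood components analysis, in: Advances in Neural Information Processing Systems, vol. 17, 2005, pp. 513–520.

[3] R. Gilad-Bachrach, A. Navot, N. Tishby, Margin based feature selection: theory and algorithms, in: International Conference on Machine Learning, 2004.

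[4] C.-C. Chang, A boosting approach for supervised Mahalanobis distance metric learning, Pattern Recognition 45 (2012) 844–862.

[5] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Transactions on Electronic Computers 14 (1965) 326–334.

[6] N. Verma, K. Branson, Sample complexity of learning Mahalanobis distance metrics, arXiv:1505.02729, 2015.

[7] L. Jain, B. Mason, R. Nowak, Learning low-dimensional metrics, arXiv:1709.06171, 2017.

[8] A. Bellet, A. Habrard, M. Sebban, A survey on metric learning for feature vectors and structured data, arXiv:1306.6709, 2013.

[9] L. Devroye, T.J. Wagner, Distribution-free inequalities for the deleted and holdout error estimates, IEEE Transactions on Information Theory 25 (1979) 202–207.

[10] E. Bax, L. Weng, X. Tian, Speculate-correct error bounds for k-nearest neighbor classifiers, arXiv:1410.2500, 2014.

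[11] A. Daniely, S. Shalev-Shwartz, Optimal learners for multiclass problems, in: Conference on Learning Theory, 2014.

[12] M. Csikós, N.H. Mustafa, A. Kupavskii, Tight lower bounds on the VC-dimension of geometric set systems, Journal of Machine Learning Research 20 (2019).

[13] C.K. Chow, On the characterization of threshold functions, in: Symposium on Switching Circuit Theory and Logical Design, 1961, pp. 34–38.

[14] B. Huber, B. Sturmfels, A polyhedral method for solving sparse polynomial systems, Mathematics of Computation 64 (1995) 1541–1555.

[15] L. Gurvits, The van der Waerden conjecture for mixed discriminants, Advances in Mathematics 200 (2006) 435–454.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[17] J. Edmonds, D.R. Fulkerson, Transversals and matroid partition, Journal of Research of the National Bureau of Standards 69B (1965) 147–153.

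[18] M.R. Leadbetter, G. Lindgren, H. Rootzén, Extremes and Related Properties of Random Sequences and Processes, Springer, 1983, Theorem 4.2.1.

[19] P. Galicza, G. Pete, Sparse reconstruction in spin systems I: iid spins, Israel Journal of Mathematics (2024).

[20] A.M. Frieze, On the independence number of random graphs, Discrete Mathematics 81 (1990) 171–175.

[21] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014, Chapter 9.

[22] K. Marton, A simple proof of the blowing-up lemma, IEEE Transactions on Information Theory 32 (1986) 445–446.
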